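# Bounded, Polynomial or Exponential: The Sample Complexity of Testing Fixed-Size Linear Latent Variable Models with Arbitrary Noise Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability theory for linear latent variable models says which causal conclusions follow from the exact distribution of the measured variables. In this paper, we determine how many samples these conclusions cost when the noise distributions are unknown. We consider any two structural hypotheses of fixed size, given by compact semialgebraic sets of mixing matrices with full row rank and non-parallel columns. The noises are independent and, apart from bounds on their scale, arbitrary; no moments are required. Noises that a hypothesis declares non-Gaussian are at distance at least $\delta$ from the Gaussian family, measured by characteristic functions on a fixed interval.

We first prove that, as $\delta\to0$, the minimax sample size is bounded, or $\delta^{-2\alpha+o(1)}$ for a rational $\alpha\ge1$, or $\exp(\delta^{-2+o(1)})$, or infinite. Each case has a necessary and sufficient algebraic condition. Polynomially many samples suffice exactly when the cumulant equations of orders two and three separate the hypotheses. We then consider acyclic models in which every latent variable has at least two children, one of them pure. For these models the exponential case never occurs and $\alpha=1$, without faithfulness. Finally, we show that without pure children even the direction of a confounded edge can be identifiable and yet exponentially expensive to learn.

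## 1. Introduction

Many variables of scientific interest, such as stress or job satisfaction, are observed only through indicators. Linear latent variable models describe which indicators measure which latent variables and how the latent variables affect one another. A user of these models rarely knows the noise distributions, and needs to know which structural conclusions can be drawn from data anyway.

Two families of methods address this problem. The first uses second-order statistics and typically asks for three pure indicators per latent variable [1], [2]. The second uses non-Gaussianity and asks for two [3], [4]. Xie et al. [5] combined them and obtained sufficient conditions for identifying the pure measurement model with two pure indicators and arbitrary noise. Mixed Gaussian and non-Gaussian noise is also treated in [6], [7], and Li et al. [8] weakened the requirements on pure children. For fully non-Gaussian noise, the uniqueness theorem of Kagan, Linnik and Rao [9] gives identifiability results that need no pure children [10], [11], up to a complete description of equivalence [12].

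These results treat non-Gaussianity as either present or absent. In a finite sample it is a matter of degree, so an identifiable conclusion may be cheap or out of reach. The closest quantitative work is by Sokol et al. [13], who found a threshold at contamination level $n^{-1/2}$ for square mixing matrices and identically distributed contaminated Gaussian noises. They asked for finite-sample bounds and for more general noise. Hardness results for overcomplete mixing are known when the number of sources grows [14], [15]. To our knowledge, no earlier result determines which identifiable conclusions remain affordable when the non-Gaussianity is weak.

We settle this for hypotheses of fixed size, under the compactness and scale conventions of Section 2. Our contributions are as follows.

1. We construct a substitute for the covariance matrix that satisfies the same structural constraints, needs no moments, and is estimable at rate $n^{-1/2}$ uniformly over the noise class.

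2. We construct substitutes for higher cumulants. The third-order substitute detects every kind of non-Gaussianity. Conversely, we construct noises for which all information beyond the third order is exponentially small.

3. We classify the sample complexity of testing any two hypotheses into four regimes, with exact conditions and matching exponents (Theorem 1).

4. We show that one pure child and one further child per latent variable exclude the exponential regime in acyclic models (Theorem 2). The pure child cannot be dropped, even with two measured variables (Example 3).

Thus pure children, although unnecessary for identifiability, can make the difference between polynomial and exponential sample size.

## 2. Notation and Problem Definition

Let $G$ be a directed acyclic graph (DAG) on measured variables $X=(X_1,\dots,X_p)$ and some latent variables. Each variable is a linear function of its parents plus an independent noise. Solving these equations gives

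$$X=A\varepsilon=\sum_j a_j\varepsilon_j ,$$

where the *mixing matrix* $A$ has rank $p$. Zero columns can be dropped, and noises with parallel columns can be merged. We therefore work with *reduced* matrices, which have rank $p$ and nonzero, pairwise non-parallel columns. Norms of vectors and tensors are Euclidean, and

$$K_d(A,c)=\sum_j c_j\,a_j^{\otimes d}.$$

**Definition 1 (Pure child).** A pure child of a latent variable is a measured child that has no other parent and no children.

**Definition 2 (Hypothesis).** A *structure* $(A,N)$ consists of a reduced matrix and a set $N$ of *marked* columns, whose noises are declared non-Gaussian. A *hypothesis* is a finite union of sets $\mathcal A\times\{N\}$, where $\mathcal A$ is a nonempty compact semialgebraic set of reduced matrices. It is *graphical* if each $\mathcal A$ arises from one DAG and a compact semialgebraic set of edge coefficients, all nonzero.

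For example, a hypothesis may collect finitely many DAGs that share a measurement model. Unmarked noises may or may not be Gaussian. We fix two hypotheses $\Theta_0,\Theta_1$ and let $m$ bound their numbers of columns.

**Definition 3 (Noise class).** For $M\ge1$, the class $\mathcal E_M$ consists of all laws of $\varepsilon$ with

$$\mathbb E\min(1,|\varepsilon|/M)\le\frac1{16m},\qquad \mathbb E\min\big(1,(\varepsilon-\tilde\varepsilon)^2\big)\ge\frac1M,$$

where $\tilde\varepsilon$ is an independent copy. The *non-Gaussianity* of $\varepsilon$ is

$$\nu(\varepsilon)=\inf_{\Gamma}\ \sup_{|t|\le1}|\varphi_\varepsilon(t)-\varphi_\Gamma(t)|.$$

Here $\varphi$ denotes a characteristic function and $\Gamma$ ranges over Gaussian variables, including constants.

The classes $\mathcal E_M$ increase with $M$, and every non-degenerate law belongs to one of them. Also, $\nu$ vanishes only at Gaussian laws. We use a bounded frequency window because the other noises can erase high frequencies from the data.

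**Definition 4 (Sample complexity).** Let $\mathcal P_i(M,\delta)$ be the set of laws of $A\varepsilon$ with $(A,N)\in\Theta_i$, independent noises in $\mathcal E_M$, and $\nu(\varepsilon_j)\ge\delta$ for $j\in N$. Let $n_M(\delta)$ be the least number of i.i.d. observations from which some test decides between $\mathcal P_0(M,\delta)$ and $\mathcal P_1(M,\delta)$ with worst-case error probability at most $1/4$.

Positive constants $c,C$ and terms $o(1)$ may depend on $\Theta_0,\Theta_1,M$. They never depend on the particular noise laws.

## 3. Learnability with Second-Order Statistics

Covariances need not exist in $\mathcal E_M$. This raises two questions.

- **P1.** Which statistics are additive over the noises and estimable without moments?
- **P2.** Does one of them have the structure of a covariance matrix?

Propositions 1 and 2 answer them in turn.

Let $\tau$ be $M$ times the largest column norm in $\Theta_0\cup\Theta_1$. Put

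$$Y=X/\tau=\sum_j u_jY_j,\qquad u_j=a_j/|a_j|,\qquad Y_j=|a_j|\varepsilon_j/\tau .$$

Definition 3 gives

$$\mathbb E\min(2,|Y|)\le\sum_j\mathbb E\min(2,|Y_j|)\le\tfrac18. \tag{1}$$

On $[-1,1]$, the characteristic function $\varphi_j$ of $Y_j$ therefore satisfies $|\varphi_j-1|\le1/8$. Its principal logarithm $\psi_j$ satisfies $|\psi_j|\le1/7$.

**Definition 5 (Kernel).** A kernel of order $d$ is a real function $g(t)=\int e^{ist}\mu(ds)$, with $\mu$ a finite complex measure on $[-1,1]$, such that $g(-t)=(-1)^dg(t)$ and $g(t)=O(t^d)$ at zero. With $f(x)=g(|x|)(x/|x|)^{\otimes d}$, $f(0)=0$ and $\Delta_yf=f(\cdot+y)-f$, define

$$\Lambda_{g,d}=\sum_{k\ge1}\frac{(-1)^{k+1}}k\,\mathbb E\big[\Delta_{Y^{(1)}}\cdots\Delta_{Y^{(k)}}f(0)\big], \tag{2}$$

where the $Y^{(i)}$ are independent copies of $Y$.

The estimator $\hat\Lambda_{g,d}$ keeps the terms with $k\le\lceil(\log_2n)/6\rceil$. It replaces the $k$th expectation by an average over $\lfloor n/k\rfloor$ disjoint blocks of $k$ observations.

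**Proposition 1.** *Under (1), the series (2) converges, and*

$$\Lambda_{g,d}=\sum_j\Big(\int\psi_j\,d\mu\Big)u_j^{\otimes d},\qquad \mathbb E\|\hat\Lambda_{g,d}-\Lambda_{g,d}\|^2\le\frac{4\|g\|_\infty^2}{n}.$$

This and the other technical proofs are in the Appendix.

**Proposition 2.** *Let $F_2=\Lambda_{g,2}$ for $g(t)=1-(\sin t)/t$. There is $M'$ such that, for all structures in $\Theta_0\cup\Theta_1$ and all noises in $\mathcal E_M$,*

$$F_2=K_2(A,\sigma)\quad\text{with every }\sigma_j\in[1/M',M'].$$

*Proof.* Here $\mu$ is the unit mass at zero minus the uniform law on $[-1,1]$. Hence $\sigma_j|a_j|^2=-\int_0^1\log|\varphi_j|\le1/7$. The inequalities $-\log x\ge(1-x^2)/2$ and $g(t)\ge\min(1,t^2)/7$ give

$$\sigma_j|a_j|^2\ge\tfrac12\,\mathbb E\,g(Y_j-\tilde Y_j)\ge\frac{|a_j|^2}{14M\tau^2}.\qquad\square$$

So $F_2$ is the covariance matrix of a Gaussian model with the same graph and edge coefficients. In particular, it satisfies all tetrad and rank constraints that the graph entails.

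The use of the log characteristic function in place of cumulants follows [16], [17]. Covariance substitutes for heavy tails are known for square mixing [18] and under regular variation [19]. Here we need uniformly positive weights with more noises than measured variables, and with no model for the tails.

## 4. Learnability with High-Order Statistics

Let $d\ge3$ be odd. Take $d$ equally spaced nodes $s_k$ from $-1$ to $1$, with Lagrange basis polynomials $\lambda_k$. For $s\in[-1,1]$, put

$$h_s(t)=e^{ist}-\sum_k\lambda_k(s)e^{is_kt}.$$

Interpolation reproduces polynomials of degree less than $d$, so $h_s(t)=O(t^d)$. Thus $\operatorname{Im}h_s$ is a kernel of order $d$, and $\operatorname{Re}h_s$ is a kernel of order $d+1$.

Let $Q_j$ be the polynomial of degree less than $d$ that interpolates $\psi_j$ at the nodes, and let $\gamma_j=\psi_j-Q_j$. Proposition 1 gives

$$F_d:=\big(\Lambda_{\operatorname{Im}h_s,d},\ \Lambda_{\operatorname{Re}h_s,d+1}\big)_{s\in[-1,1]}=\sum_j\omega_j\otimes u_j^{\otimes d},\qquad \omega_j=(\operatorname{Im}\gamma_j,\ u_j\operatorname{Re}\gamma_j). \tag{3}$$

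The weights $\omega_j$ lie in $\mathcal H=L^2([-1,1];\mathbb R^{1+p})$. Writing $\|\cdot\|_2$ for the norm of $L^2[-1,1]$, we have $\|\omega_j\|=\|\gamma_j\|_2\le C$. Integrating the error bound of Proposition 1 over $s$ gives $\mathbb E\|\hat F_d-F_d\|^2\le C/n$.

Two lemmas relate these weights to non-Gaussianity.

**Lemma 1.** *Fix $T,C_0>0$ and $\beta\in(0,1)$. Let $\varphi$ be any characteristic function, and let $\Gamma$ be Gaussian with absolute mean and variance at most $C_0$. If $\|\varphi-\varphi_\Gamma\|_2\le\eta$, then*

$$\sup_{|t|\le T}|\varphi(t)-\varphi_\Gamma(t)|\le C(T,C_0,\beta)\,\eta^{1-\beta}.$$

**Lemma 2.** *Fix $d$ and $C_0$. Let $Q$ be a polynomial of degree less than $d$ with coefficients bounded by $C_0$, such that $Q(0)=0$ and $Q(-s)=\overline{Q(s)}$ for real $s$. Suppose that a characteristic function satisfies $\|\varphi-e^Q\|_2\le k^{-2k}$ for an integer $k\ge k_0(d,C_0)$. Then*

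$$\|\varphi-\varphi_\Gamma\|_2\le C(d,C_0)\,k^{-1/2}$$

*for a Gaussian $\Gamma$ with absolute mean and variance at most $2C_0$.*

Lemma 2 is a stability version of Marcinkiewicz's theorem, on which the classical uniqueness proofs rest [9]. Such estimates go back to Sapogov and Golinskii; see [20] for a recent treatment. We prove the form we need, which assumes nothing about tails.

**Proposition 3.** *If the noises are in $\mathcal E_M$ and $\nu(\varepsilon_j)\ge\delta$, then*

$$\|\omega_j\|\ge\delta^{1+o(1)}\quad\text{for }d=3,\qquad \|\omega_j\|\ge\exp(-\delta^{-2-o(1)})\quad\text{for each fixed odd }d\ge3.$$

*Proof.* The polynomial $Q_j$ has bounded coefficients and satisfies the conditions on $Q$ in Lemma 2. Also $\|\varphi_j-e^{Q_j}\|_2\le C\|\omega_j\|$. Fix $T$ at least as large as every ratio $\tau/|a_j|$.

For $d=3$ we have $Q_j(s)=is\operatorname{Im}\psi_j(1)+s^2\operatorname{Re}\psi_j(1)$. Since $\operatorname{Re}\psi_j(1)\le0$, the function $e^{Q_j}$ is a Gaussian characteristic function. Lemma 1 gives $\delta\le C_\beta\|\omega_j\|^{1-\beta}$ for every $\beta$.

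For general $d$, the bound $\|\varphi_j-e^{Q_j}\|_2\le k^{-2k}$ would imply $\delta\le C_\beta k^{-(1-\beta)/2}$, by Lemmas 2 and 1. This is false for $k=\lceil C'_\beta\delta^{-2/(1-\beta)}\rceil$ with $C'_\beta$ large. For this $k$, therefore, $\|\omega_j\|\ge ck^{-2k}$. $\square$

The next result shows that the exponential loss beyond order three is real. Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

**Proposition 4.** *Fix $M_1\ge1$. There are $\eta_0>0$, $M_0$, and laws $R_{\sigma,\kappa}\in\mathcal E_{M_0}$, indexed by $\sigma\in[1/M_1,M_1]$ and $|\kappa|\le\eta_0$, with the following properties.*

1. *They have bounded densities and exponential tails, and $\nu(R_{\sigma,\kappa})\ge c|\kappa|$.*
2. *Let $P,P'$ arise from matrices $A,A'$ of the two hypotheses and noises $R_{\sigma_j,\kappa_j}$, $R_{\sigma'_j,\kappa'_j}$. If all $|\kappa_j|,|\kappa'_j|\le\eta\le\eta_0$, then*

$$H^2(P,P')\le C\,\mathrm{mis}^2+Ce^{-c/\eta^2},$$

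*where the mismatch is*

$$\mathrm{mis}=\|K_2(A,\sigma)-K_2(A',\sigma')\|+\|K_3(A,\kappa)-K_3(A',\kappa')\|. \tag{4}$$

## 5. Learnability with Arbitrary Noise Distributions

### 5.1. The four regimes

**Definition 6 (Matches).** A pair $(A,N)\in\Theta_0$, $(A',N')\in\Theta_1$ is

- a *2-match* if $K_2(A,\sigma)=K_2(A',\sigma')$ for some strictly positive $\sigma,\sigma'$;
- a *3-match* if it is a 2-match and $K_3(A,\kappa)=K_3(A',\kappa')$ for some real $\kappa,\kappa'$ that are nonzero at every marked column;
- a *full match* if it is a 2-match and every marked column of either matrix is parallel to a column of the other.

Every full match is a 3-match: give the common directions equal nonzero contributions, and give the other columns weight zero.

Let $\rho_M(\delta)$ be the least value of (4) over all pairs in $\Theta_0\times\Theta_1$ and all weights with

$$\sigma_j,\sigma_j'\in[1/M,M],\qquad |\kappa_j|,|\kappa_j'|\le1,\qquad |\kappa_j|,|\kappa'_j|\ge\delta\ \text{ at marked columns}.$$

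This is a finite-dimensional minimum over a compact set. It involves no probability distributions.

**Theorem 1.** *For any two hypotheses there is $M_0$ such that the following holds for every $M\ge M_0$, as $\delta\to0$.*

**(a)** *If there is no 2-match, then $n_M(\delta)\le n_M(0)<\infty$.*

**(b)** *If there is a 2-match but no 3-match, then*

$$n_M(\delta)=\delta^{-2\alpha+o(1)}.$$

*Here $\alpha\ge1$ is rational, does not depend on $M$, and is determined by $\rho_M(\delta)\asymp\delta^\alpha$.*

**(c)** *If there is a 3-match but no full match, then*

$$\exp(c\,\delta^{-2})\le n_M(\delta)\le\exp(\delta^{-2-o(1)}).$$

**(d)** *If there is a full match, then $\mathcal P_0(M,\delta)$ and $\mathcal P_1(M,\delta)$ intersect for small $\delta$, so $n_M(\delta)=\infty$.*

*Proof.* We use two elementary bounds. Let $F=(F_2,F_3,F_{2m+1})$, and let $D$ be the distance between the sets $F(\mathcal P_0(M,\delta))$ and $F(\mathcal P_1(M,\delta))$. The test that chooses the set nearer to $\hat F$ can err only if $\|\hat F-F\|\ge D/2$. By Markov's inequality,

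$$n_M(\delta)\le1+C/D^2. \tag{5}$$

Conversely, the total variation distance between $P^{\otimes n}$ and $P'^{\otimes n}$ is at most $\sqrt n\,H(P,P')$. Hence, for $P\in\mathcal P_0(M,\delta)$ and $P'\in\mathcal P_1(M,\delta)$,

$$n_M(\delta)\ge\frac1{4H^2(P,P')}. \tag{6}$$

**Part (a).** By Proposition 2, the values of $F_2$ under the two hypotheses lie in two compact sets. These sets are disjoint because there is no 2-match. So $D\ge c$, even for $\delta=0$.

**Part (b), the exponent.** For large $M$, the existence of a 2-match and the absence of a 3-match give $0<\rho_M(\delta)\le C\delta$ on $(0,1]$. By the Tarski–Seidenberg theorem, $\rho$ is semialgebraic in $(M,\delta)$. A positive semialgebraic function of $\delta$ is asymptotic at zero to a positive multiple of a rational power [21]. Thus $\rho_M(\delta)\asymp\delta^{\alpha(M)}$, where $\alpha(M)\ge1$ is rational and nondecreasing in $M$.

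Being semialgebraic, $\rho$ satisfies a nonzero polynomial equation in $(M,\delta,\rho)$. For all but finitely many $M$, this polynomial remains nonzero in $(\delta,\rho)$. Two of its monomials $\delta^i\rho^j$ must then have the same order as $\delta\to0$. This confines $\alpha(M)$ to a finite set, so $\alpha(M)$ equals a constant $\alpha$ for all $M\ge M_1$.

**Part (b), upper bound.** Take $P\in\mathcal P_0(M,\delta)$ and $P'\in\mathcal P_1(M,\delta)$. Formula (3) with $d=3$ gives at most $2m$ weights $\omega_j,\omega_j'$. There is a unit vector $\xi\in\mathcal H$ with $|\langle\xi,\omega\rangle|\ge c_m\|\omega\|$ for all of them. Indeed, by a union bound, a uniformly random unit vector in their span has this property with positive probability.

Set $\kappa_j=c_0\langle\xi,\omega_j\rangle/|a_j|^3$ and define $\kappa'$ in the same way. The constant $c_0$ is chosen so that all entries have modulus at most one. Then $K_3(A,\kappa)=c_0\langle\xi,F_3(P)\rangle$, and likewise for $P'$. By Proposition 3, the marked entries have modulus at least $\delta^{1+o(1)}$. Together with Proposition 2, this gives

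$$C\|F(P)-F(P')\|\ge\rho_{M'}(\delta^{1+o(1)})\ge\delta^{\alpha+o(1)}.$$

Now apply (5).

**Part (b), lower bound.** Put $\eta=1/\log(1/\delta)$. Take a minimizer for $\rho_{M_1}(C\delta/\eta)$ and multiply its $\kappa,\kappa'$ by $\eta$. This does not increase the mismatch. For large $C$, Proposition 4 gives laws $P\in\mathcal P_0(M_0,\delta)$ and $P'\in\mathcal P_1(M_0,\delta)$ with

$$H^2(P,P')\le C(\delta/\eta)^{2\alpha}+Ce^{-c/\eta^2}=\delta^{2\alpha+o(1)}.$$

Now apply (6).

**Part (c), lower bound.** Take a 3-match and multiply its $\kappa,\kappa'$ by $C\delta$. The mismatch stays zero. Proposition 4 gives admissible laws with $H^2\le Ce^{-c/\delta^2}$, and (6) applies.

**Part (c), upper bound.** There is $c>0$ such that every pair of structures has one of two properties:

- $\|K_2(A,\sigma)-K_2(A',\sigma')\|\ge c$ for all weights in $[1/M',M']$;
- some marked column of one matrix makes an angle of at least $c$ with every column line of the other.

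Otherwise a subsequence of pairs would converge to a full match. In the first case, $\|F_2(P)-F_2(P')\|\ge c$.

In the second case, say the column is $a_j$. By compactness, it is also uniformly separated from the other columns of its own matrix. For each of the at most $2m-1$ other columns of $A$ and $A'$, choose a linear form of bounded norm that vanishes on that column and equals one at $u_j$. Add copies of $\langle u_j,\cdot\rangle$ to obtain $2m+1$ forms.

Contracting $F_{2m+1}(P)-F_{2m+1}(P')$ with these forms leaves exactly $\omega_j$. Proposition 3 gives $D\ge\exp(-\delta^{-2-o(1)})$, and (5) applies.

**Part (d).** Take a full match, with Gaussian noises that give equal covariance matrices. Along each common column direction, add an independent random sign of the same magnitude in both models. The two laws of $X$ still agree. Every marked noise now has a nonzero fourth cumulant and is therefore non-Gaussian. $\square$

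Two features of Theorem 1 should be noted. The lower bounds use light-tailed noises, so they do not come from the absence of moment assumptions. The upper bound in (b) covers symmetric noises and noises without moments, although its condition is written in terms of third cumulants.

### 5.2. The role of pure children

**Assumption 1 (One pure child).** Every latent variable has at least two children, and at least one of them is pure.

The second child excludes only latent variables that can be merged with their single indicator. Two pure children per latent variable imply Assumption 1. Edges between measured variables, multiple latent parents, measured causes of latent variables and cancelling paths are all allowed.

**Theorem 2.** *Let $\Theta_0,\Theta_1$ be graphical hypotheses whose DAGs satisfy Assumption 1. For all large $M$, as $\delta\to0$,*

$$n_M(\delta)=\begin{cases}O(1)&\text{if there is no 2-match},\\ \delta^{-2+o(1)}&\text{if there is a 2-match but no full match},\\ \infty&\text{if there is a full match}.\end{cases}$$

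We first record the structure of the mixing matrix. Fix a topological order and call a node *inner* if it has a child. The *proxy* $\pi(v)$ of an inner node is $v$ itself if $v$ is measured, and a chosen pure child if $v$ is latent. Let $E(v)$ be the set of proxies of the inner nodes before $v$. Then:

**(i)** For inner $v$, the column $a_v$ is nonzero at $\pi(v)$ and zero on $E(v)$.

**(ii)** For inner $v$, the column $a_v$ has at least two nonzero entries. All other columns are coordinate vectors.

Fact (i) follows from acyclicity and purity. For (ii), let $w$ be the first child of $v$ other than $\pi(v)$. The edge $v\to w$ is the only directed path from $v$ to $w$. So $a_v$ is nonzero at $w$ if $w$ is measured, and at $\pi(w)$ otherwise.

Now take two such models, with matrices $A,A'$. Let $\mathcal D$ contain one column for each direction occurring in $A$ or $A'$, taken from $A$ when possible. Call an inner node $v$ of the first model *shared* if $a_v$ is parallel to a column $a'_{v'}$. By (ii), $v'$ is then inner. Write

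$$a^2\odot z=a\otimes a\otimes z+a\otimes z\otimes a+z\otimes a\otimes a.$$

**Lemma 3.** *Let $Z$ be a set of shared nodes. For $v\in Z$, let $z_v\notin\mathbb Ra_v$ vanish on $E(v)\cap E'(v')$. If*

$$\sum_{x\in\mathcal D}c_x\,x^{\otimes3}+\sum_{v\in Z}a_v^2\odot z_v=0, \tag{7}$$

*then $Z$ is empty and every $c_x$ is zero.*

The proof uses a dimension count of the kind behind generalizations of Kruskal's theorem [22]. The second sum in (7) accounts for columns of the two models that approach each other.

*Proof of Theorem 2.* Suppose there is no full match. We show that $\rho_M(\delta)\ge c\delta$ for every $M$. This excludes 3-matches and forces $\alpha=1$, so Theorem 1 gives the result.

If the bound fails, there are feasible points for $\rho_M(\delta_n)$ with mismatch $o(\delta_n)$. Pass to a subsequence on which the DAGs and marks are fixed, and on which the edge coefficients and $\sigma,\sigma'$ converge. The limit is a 2-match but not a full match. After exchanging the models if necessary, some marked limit column $a_j$ is parallel to no column of $A'$.

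Define $\mathcal D$ and the shared nodes at the limit. Coordinate columns common to both models coincide for every $n$. For shared $v$, a multiple of $a'_{v',n}$ equals $a_{v,n}+h_{v,n}$, where $h_{v,n}\perp a_{v,n}$ and $h_{v,n}\to0$. By (i), $h_{v,n}$ vanishes on $E(v)\cap E'(v')$.

Expanding these cubes, the difference of the two third-order tensors is

$$\sum_{x\in\mathcal D}c_{x,n}\,x_n^{\otimes3}+\sum_{v\text{ shared}}\big(a_{v,n}^2\odot z_{v,n}+o(|z_{v,n}|)\big),$$

where $z_{v,n}$ is a multiple of $h_{v,n}$. The coefficient of $a_{j,n}^{\otimes3}$ is $\kappa_{j,n}$. Therefore

$$\sum_x|c_{x,n}|+\sum_v|z_{v,n}|\ge\delta_n .$$

Divide by this sum and pass to a convergent subsequence. Since the tensor difference is $o(\delta_n)$, the limit is a nontrivial relation (7), with $Z=\{v:z_v\ne0\}$. This contradicts Lemma 3. $\square$

## 6. A Unified Algorithm for Testing Measurement Models

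One procedure attains all the upper bounds. It uses no preliminary test of Gaussianity.

**Algorithm 1.**

*Input:* $n$ observations, the hypotheses $\Theta_0,\Theta_1$, and the parameters $M,\delta$.

1. Divide the observations by $\tau$.
2. Compute $\hat F=(\hat F_2,\hat F_3,\hat F_{2m+1})$.
3. Return the index $i$ for which $F(\mathcal P_i(M,\delta))$ is nearest to $\hat F$.

In regime (a), $\hat F_2$ alone suffices. In regime (b), $\hat F_2$ and $\hat F_3$ suffice. The same rule selects among any finite list of hypotheses, and its error bound is governed by the closest pair. We make no claim about the computational cost of Step 3.

## 7. Examples

In each example, the edge coefficients range over all values with modulus in $[1/3,3]$.

**Example 1 (Bounded: which indicators form a cluster).** Let $L_1\to L_2$, each with two pure children. The clusters are $\{1,2\},\{3,4\}$ under $\Theta_0$, and $\{1,3\},\{2,4\}$ under $\Theta_1$. Every matrix $\Sigma=K_2(A,\sigma)$ with $\sigma>0$ satisfies $|\Sigma_{12}\Sigma_{34}|>|\Sigma_{13}\Sigma_{24}|$ under $\Theta_0$, and the reverse inequality under $\Theta_1$. There is no 2-match, so a bounded sample suffices, even for Cauchy noise.

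**Example 2 (Polynomial: a latent variable or a direct edge).** Take $\Theta_0$ from Example 1 and mark only the noise of $L_2$. Under $\Theta_1$, there is one latent variable $L_1$ with children $X_1,\dots,X_4$, there is an edge $X_3\to X_4$, and nothing is marked.

Unit coefficients and variances in $\Theta_0$ are matched at order two by $X_3=L_1+\varepsilon_3$ and $X_4=\frac12L_1+\frac12X_3+\varepsilon_4$, with noise variances $2$ and $3/2$.

There is no full match. In both models, the noise of $L_1$ contributes $\Sigma_{1k}\Sigma_{2l}/\Sigma_{12}$ to $\Sigma_{kl}$ for $k,l\in\{3,4\}$. Subtract this part, and let $b$ be the column of the marked noise. In a full match, $b$ is parallel to the column of $\varepsilon_3$ in $\Theta_1$. A positive combination of $b^{\otimes2},e_3^{\otimes2},e_4^{\otimes2}$ would then equal a combination of $b^{\otimes2},e_4^{\otimes2}$, which is impossible. Theorem 2 gives $n_M(\delta)=\delta^{-2+o(1)}$.

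**Example 3 (Exponential: a confounded pair).** Let $L$ be a parent of $X_1$ and $X_2$, and mark all noises. Consider three hypotheses: no further edge, $X_1\to X_2$, and $X_2\to X_1$. Require the total effects of $L$ to have modulus at least $1/3$. The coordinate directions occurring among the columns are $\{e_1,e_2\}$, $\{e_2\}$ and $\{e_1\}$, respectively. So no two hypotheses have a full match.

To compare no edge with $X_1\to X_2$, take the following structures.

| Model | Columns | $\sigma$ | $\kappa$ |
|---|---|---|---|
| No edge | $(1,1),(1,0),(0,1)$ | $(1,1,5)$ | $(3,-3,7)$ |
| $X_1\to X_2$ | $(1,2),(1,-1),(0,1)$ | $(1,1,1)$ | $(1,-1,1)$ |

Both have entries $(2,1,6)$ in $K_2$ and $(0,3,3,10)$ in $K_3$, so they form a 3-match. Exchanging the coordinates handles no edge against $X_2\to X_1$.

To compare the two directions, take the columns $(1,\frac12),(1,-\frac12),(0,1)$ with $\sigma=(2,1,\frac94)$ and $\kappa=(3,1,\frac{15}4)$. The entries of $K_2$ are $(3,\frac12,3)$ and those of $K_3$ are $(4,1,1,4)$. Both tensors are invariant under exchanging $X_1$ and $X_2$, which gives a 3-match.

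Every pair of these hypotheses therefore needs $\exp(\delta^{-2+o(1)})$ samples. This problem is a standard example of identifiability by non-Gaussianity [10]. Under the two hypotheses with an edge, $L$ has no pure child.

## 8. Conclusion and Further Research

We classified the sample complexity of testing two compact semialgebraic hypotheses of fixed size in linear latent variable models with arbitrary noise of bounded scale. The equations of order two decide whether a bounded sample suffices, and those of orders two and three decide whether a polynomial sample suffices. Every other identifiable question needs $\exp(\delta^{-2+o(1)})$ samples in the worst case. Under Assumption 1, no such question exists.

Our constants depend on the hypotheses, and we have not tracked their growth with the number of variables. Determining that growth, removing the $o(1)$ terms, and making Step 3 of Algorithm 1 efficient remain open.

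## Appendix. Proofs

### A.1. Proof of Proposition 1

Let $\mathcal B$ be the Banach space of smooth tensor-valued functions on $\mathbb R^p$ with finite norm

$$\|f\|_{\mathcal B}=\sup\|\partial_{e_1}\cdots\partial_{e_k}f(x)\|.$$

The supremum is over $k\ge0$, points $x$ and unit vectors $e_1,\dots,e_k$. By the mean value inequality,

$$\|\Delta_yf\|_{\mathcal B}\le\min(2,|y|)\,\|f\|_{\mathcal B}. \tag{8}$$

*The kernel lies in $\mathcal B$.* The function $g(r)/r^d$ is even and entire, of exponential type at most one. It is therefore an entire function of $r^2$. Hence $f$ is smooth, and for real $x$ and unit $e$, the map $t\mapsto f(x+te)$ extends to an entire function of exponential type at most one. On the real line it is bounded by $\|g\|_\infty$.

Bernstein's inequality states that all derivatives of such a function obey the same bound on the real line [23]. Banach's theorem states that a symmetric multilinear form on Euclidean space attains its norm on the diagonal. Applying both to scalar projections of $f$ gives $\|f\|_{\mathcal B}\le\|g\|_\infty$.

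*Additivity.* Define commuting contractions on $\mathcal B$ by $T_jf=\mathbb Ef(\cdot+u_jY_j)$, and let $T=\prod_jT_j$. By (1) and (8), $\sum_j\|T_j-I\|\le1/8$. The series (2) is $(\log T)f(0)$, with the logarithm defined by its power series.

Put $T(r)=\prod_j(I+r(T_j-I))$ for $r\in[0,1]$. Each factor is a contraction, so $\|T(r)-I\|\le1/8$. Since all these operators commute,

$$\frac d{dr}\log T(r)=\sum_j(I+r(T_j-I))^{-1}(T_j-I).$$

Integration gives $\log T=\sum_j\log T_j$. By parity, $f(tu_j)=g(t)u_j^{\otimes d}$ for all real $t$. Hence

$$(T_j-I)^kf(0)=u_j^{\otimes d}\int(\varphi_j-1)^k\,d\mu .$$

Summing the logarithmic series proves the formula for $\Lambda_{g,d}$.

*Estimation.* By (8), the random tensor in the $k$th term of (2) has norm at most $\|g\|_\infty\prod_{i\le k}\min(2,|Y^{(i)}|)$. By (1), its mean has norm at most $8^{-k}\|g\|_\infty$, and its second moment is at most $4^{-k}\|g\|_\infty^2$. With $k_n=\lceil(\log_2n)/6\rceil$, the root mean square error is at most

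$$\|g\|_\infty\Big(\sum_{k\le k_n}\frac{2^{-k}}k\sqrt{\frac{2k}n}+\sum_{k>k_n}8^{-k}\Big)\le\frac{2\|g\|_\infty}{\sqrt n}.\qquad\square$$

### A.2. Proof of Lemma 1

Let $\zeta(y)=\int_0^1(e^{isy}-1)\,ds$. On the real line, $\zeta$ vanishes only at zero and tends to $-1$ at infinity. Also $\zeta'(0)=i/2$. Hence

$$c\min(1,|y|)\le|\zeta(y)|\le\min(2,|y|),$$

and $\zeta$ has a bounded holomorphic inverse on a fixed disc around zero.

Let $k$ be even and $|t|\le T$. On that disc, $z\mapsto\exp(itk\,\zeta^{-1}(z))$ is bounded by $C^k$. By Cauchy's estimates, its Taylor polynomial $\Pi$ of degree $k-1$ has coefficients bounded by $C^k$. For all real $x$,

$$|e^{itx}-\Pi(\zeta(x/k))|\le C^k|\zeta(x/k)|^k. \tag{9}$$

When $|x/k|$ is below a small constant, this is the Taylor remainder bound. Otherwise the left side is at most $C^k$ and $|\zeta(x/k)|\ge c$, so (9) holds after enlarging $C$.

Consider a product of at most $k$ factors, each equal to $\zeta(x/k)$ or its conjugate. It expands into at most $2^k$ signed terms. Each term is either a constant or the Fourier transform of a convolution of uniform densities on $[0,1/k]$ and $[-1/k,0]$. Such a convolution is supported in $[-1,1]$ and has $L^2$ norm at most $\sqrt k$. So the expectations of the product under the two laws differ by at most $2^k\sqrt k\,\eta$.

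This applies to every monomial of $\Pi(\zeta(x/k))$, and to $|\zeta(x/k)|^k$. Moreover, $\mathbb E|\zeta(\Gamma/k)|^k\le C^kk^{-k/2}$. Taking expectations in (9) under both laws gives

$$|\varphi(t)-\varphi_\Gamma(t)|\le C^k(\eta+k^{-k/2}).$$

Choose the least positive even $k$ with $k^{-k/2}\le\eta$. Then $k=o(\log(1/\eta))$ as $\eta\to0$, which proves the lemma. $\square$

### A.3. Proof of Lemma 2

Write $Q(s)=\sum_\ell q_\ell s^\ell$. The even coefficients are real and the odd ones are imaginary. After shifting the random variable, we may assume $q_1=0$. We claim that

$$|q_\ell|\le Ck^{-1/2}\qquad(\ell\ge3). \tag{10}$$

Put $S(R)=\sum_\ell|q_\ell|R^\ell$ and $b=18^{-d}/4$. If $S(\sqrt k)\le bk$, then (10) holds. Otherwise, for large $k$, there is $R\in[1,\sqrt k]$ with $S(R)=bk$. Then $|Q(z)|\le k/4$ for $|z|\le18R$.

*Step 1: choice of nodes.* Let $\eta=k^{-2k}$. The average of $\sum_{\ell=1}^{k-1}|\varphi-e^Q|^2(\ell h)$ over $h\in[1/(2k),1/k]$ is at most $2k^2\eta^2$. By conjugate symmetry, some such $h$ satisfies $|\varphi-e^Q|(\ell h)\le2k\eta$ for all $|\ell|<k$.

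Let $\lambda_\ell$ now denote the Lagrange basis for the nodes $0,h,\dots,(k-1)h$. For $|z|\le R$,

$$\sum_\ell|\lambda_\ell(z)|\le\frac{(4R/h)^{k-1}}{(k-1)!}\le(8eR)^k.$$

*Step 2: extension to complex arguments.* Since $\varphi$ is positive definite, the kernel

$$\Phi(z,w)=\sum_{\ell,\ell'}\lambda_\ell(z)\overline{\lambda_{\ell'}(w)}\,\varphi((\ell-\ell')h)$$

is positive semidefinite. Let $|z|,|w|\le R$. Replacing $\varphi$ by $e^Q$ changes $\Phi(z,w)$ by at most $2k\eta(8eR)^{2k}\le e^{-k}$, for large $k$. The resulting sum is the two-variable interpolant of $(z,z')\mapsto e^{Q(z-z')}$, evaluated at $(z,\bar w)$.

Apply Hermite's contour formula for the interpolation error on the circle of radius $9R$. On the disc of radius $R$, it bounds the error in one variable by $\frac98\,4^{-k}$ times the maximum on the circle. Applying this in each variable gives a total error of at most $4\cdot4^{-k}e^{k/4}\le e^{-k}$. Since $|e^{Q(z-\bar w)}|\ge e^{-k/4}$,

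$$\Phi(z,w)=e^{Q(z-\bar w)}\big(1+O(e^{-3k/4})\big).$$

Use $|\Phi(z,w)|^2\le\Phi(z,z)\Phi(w,w)$ with $z=x+iy/2$ and $w=iy/2$. This yields an approximate form of the classical ridge inequality:

$$\operatorname{Re}Q(x+iy)\le Q(iy)+1\qquad(|x+iy|\le R). \tag{11}$$

*Step 3: the quadratic term is not negligible.* The moduli of the coefficients of $Q(Rz)/(bk)$ sum to one. We claim that its quadratic coefficient has modulus at least $c(d)>0$ for large $k$.

If not, (11) and compactness give a nonzero limit polynomial $\tilde Q$, with no terms of degree below three, such that $\operatorname{Re}\tilde Q(z)\le\tilde Q(i\operatorname{Im}z)$ on the unit disc. Let $qz^\ell$ be its lowest term. Rescaling towards zero gives

$$\operatorname{Re}(qz^\ell)\le|q|\,|\operatorname{Im}z|^\ell .$$

There are $\ell\ge3$ points of the unit circle with $qz^\ell=|q|$, but only two with $|\operatorname{Im}z|=1$. This is a contradiction.

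Thus $|q_2|R^2\ge ck$, so $R\ge c\sqrt k$. Then $|q_\ell|\le bk/R^\ell$ gives (10).

It follows that $\|\varphi-e^{q_2s^2}\|_2\le Ck^{-1/2}$. If $q_2\le0$, we are done. If $q_2>0$, then $|\varphi|\le1$ forces $\|e^{q_2s^2}-1\|_2\le Ck^{-1/2}$, and a constant $\Gamma$ works. $\square$

### A.4. Proof of Proposition 4

Let $c_1I\preceq\Sigma\preceq C_1I$, and let $K$ be a symmetric third-order tensor with $\|K\|\le C_1\eta$, where $\eta$ is small. Put

$$q(z)=\tfrac12\Sigma(z,z)+\tfrac16K(z,z,z).$$

Let $W_q$ be the real Schwartz function with $\int e^{it\cdot x}W_q(x)\,dx=e^{q(it)}$. It integrates to one but may take negative values.

For real $y$ with $|y|\le c_2/\eta$, the Hessian $\nabla^2q(y)$ is uniformly bounded and uniformly positive definite. Gaussian decay therefore permits a contour shift in the inversion formula:

$$W_q(x)=\frac{e^{q(y)-y\cdot x}}{(2\pi)^p}\int\exp\Big(it\cdot(\nabla q(y)-x)-\tfrac12\nabla^2q(y)(t,t)-\tfrac i6K(t,t,t)\Big)dt. \tag{12}$$

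*Tails.* Choosing $y=c\min(|x|,1/\eta)\,x/|x|$ with small $c$ gives

$$|W_q(x)|\le C\exp\big(-c|x|\min(|x|,1/\eta)\big). \tag{13}$$

*Positivity.* Let $B=\{|x|\le c_3/\eta\}$ with $c_3$ small. For $x\in B$, strong convexity gives an admissible $y$ with $\nabla q(y)=x$ and $|y|\le C|x|$. For this $y$, the integral in (12) is a Gaussian integral plus $O(\eta)$. Hence

$$W_q(x)\ge c\,e^{q(y)-y\cdot x}>0\qquad(x\in B). \tag{14}$$

By (13), the integral of $|W_q|$ outside $B$ is at most $Ce^{-c/\eta^2}$.

*Dependence on the parameters.* Let $q'$ be a second such polynomial, and put $\Delta=\|\Sigma-\Sigma'\|+\|K-K'\|$. Let $q_r=q+r(q'-q)$ for $r\in[0,1]$. The derivative $\partial_rW_{q_r}$ is given by (12) with the extra factor $(q'-q)(y+it)$ in the integrand. By (14),

$$|\partial_rW_{q_r}(x)|\le C\Delta(1+|x|)^3\,W_{q_r}(x)\qquad(x\in B).$$

Together with (13), this gives

$$\int_B\big(\sqrt{W_q}-\sqrt{W_{q'}}\big)^2\le\int_0^1\!\int_B\frac{(\partial_rW_{q_r})^2}{4W_{q_r}}\,dx\,dr\le C\Delta^2. \tag{15}$$

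*The noise laws.* In dimension one, take $q(z)=\sigma z^2/2+\kappa z^3/6$. Let $R_{\sigma,\kappa}$ have density proportional to $\max(W_q,0)$. For $\kappa=0$ it is Gaussian. Otherwise, the preceding bounds with $\eta=|\kappa|$ show that its density is within $Ce^{-c/\kappa^2}$ of $W_q$ in $L^1$. By (13), these laws have uniformly bounded densities and uniformly exponential tails. They therefore lie in one class $\mathcal E_{M_0}$.

The quantity $\operatorname{Im}\big[\varphi(1)\overline{\varphi(1/2)}^{\,2}\big]$ vanishes for every Gaussian law. It is 3-Lipschitz in the supremum norm on functions bounded by one. For $e^{q(it)}$ it equals $-e^{-3\sigma/4}\sin(\kappa/8)$. Hence $\nu(R_{\sigma,\kappa})\ge c|\kappa|$ when $\eta_0$ is small.

*The observed laws.* The image under $A$ of the product of the one-dimensional signed densities has Fourier transform $e^{q(it)}$, with $\Sigma=K_2(A,\sigma)$ and $K=K_3(A,\kappa)$. The required bounds on $\Sigma$ and $K$ follow from compactness and the rank condition. Thus the density of $P$ is within $Ce^{-c/\eta^2}$ of $W_q\mathbf 1_B$ in $L^1$, and likewise for $P'$. The claim follows from (15), the triangle inequality, and $(\sqrt a-\sqrt b)^2\le|a-b|$. $\square$

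### A.5. Proof of Lemma 3

We use the matroid partition theorem [24]. Given matroids on a finite set with rank functions $r_1,r_2,r_3$, the set splits into three parts, the $i$th independent in the $i$th matroid, if and only if $|S|\le r_1(S)+r_2(S)+r_3(S)$ for every subset $S$.

*Step 1: counting.* Let $\mathcal D^+$ be $\mathcal D$ together with a second copy of $a_v$ for each $v\in Z$. Fix a subspace $W$ of dimension $r\ge1$. Let $U=\{i:e_i\in W\}$, and let $J,J'$ be the inner nodes of the two models whose columns lie in $W$. Then

$$|\mathcal D^+\cap W|\le|U|+|J|+|J'|,$$

and the inequality is strict if $J$ contains a shared node outside $Z$. By (i), the inner columns of each model are linearly independent. So each of the three terms is at most $r$.

Suppose $|J|=r$, and let $v$ be the last node of $J$. By (i), projection onto the coordinates $\pi(J)$ is injective on $W$. Hence $U\subseteq\pi(J)$. The column $a_v$ projects to a multiple of $e_{\pi(v)}$, but by (ii) it is not such a multiple. Therefore $\pi(v)\notin U$, which gives $U\subseteq E(v)$ and $|U|\le r-1$. The same argument applies to $J'$.

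Consequently, $|U|+|J|+|J'|$ exceeds $3r-2$ only if $|U|=r-1$ and $|J|=|J'|=r$. In that case, the last columns of $J$ and $J'$ both lie on the line $\{x\in W:x_U=0\}$. So $v$ is shared and $U\subseteq E(v)\cap E'(v')$. If $v\in Z$, then $z_v$ vanishes on $U$ and is not on this line, so $z_v\notin W$. We have proved:

> $|\mathcal D^+\cap W|\le3r-1$. Equality requires that the last node $v$ of $J$ belongs to $Z$ and that $z_v\notin W$.

*Step 2: $Z$ is empty.* Otherwise, let $v$ be the last node of $Z$. If $W$ contains both $a_v$ and $z_v$, then $|\mathcal D^+\cap W|\le3r-2$. Indeed, $v\in J$, so equality in Step 1 would force $v$ to be the last node of $J$ and $z_v\notin W$.

Remove both copies of $a_v$ from $\mathcal D^+$. On the remaining vectors, let $r_1=r_2$ be rank modulo $a_v$, and let $r_3$ be rank modulo $\operatorname{span}(a_v,z_v)$. For a subset $S$, let $W=\operatorname{span}(S,a_v)$ have dimension $r$.

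- If $z_v\in W$, the three ranks sum to $3r-4$, and $|S|\le3r-4$.
- If $z_v\notin W$, they sum to $3r-3$, and $|S|\le3r-3$.

So there is a partition $S_1,S_2,S_3$ such that $S_1\cup\{a_v\}$, $S_2\cup\{a_v\}$ and $S_3\cup\{a_v,z_v\}$ are linearly independent. In particular, two copies of the same vector lie in different parts.

Choose linear forms $\ell_i$ vanishing on $S_i$, with $\ell_1(a_v)=\ell_2(a_v)=\ell_3(z_v)=1$ and $\ell_3(a_v)=0$. Apply $\ell_1\otimes\ell_2\otimes\ell_3$ to (7). Every cube gives zero. For $w\in Z\setminus\{v\}$, two of the forms vanish on $a_w$, so $a_w^2\odot z_w$ gives zero. The term of $v$ gives one, a contradiction.

*Step 3: the coefficients vanish.* Now $|\mathcal D\cap W|\le3\dim W-2$ for every nonzero subspace $W$. Fix $x\in\mathcal D$, and apply the partition theorem to $\mathcal D\setminus\{x\}$ with all three ranks taken modulo $x$. This gives three linear forms whose product equals one at $x$ and vanishes on the rest of $\mathcal D$. Applying them to (7) gives $c_x=0$. $\square$

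## References

[1] R. Silva, R. Scheines, C. Glymour, P. Spirtes. Learning the structure of linear latent variable models. *JMLR* 7, 2006.

[2] E. Kummerfeld, J. Ramsey. Causal clustering for 1-factor measurement models. *KDD*, 2016.

[3] R. Cai, F. Xie, C. Glymour, Z. Hao, K. Zhang. Triad constraints for learning causal structure of latent variables. *NeurIPS*, 2019.

[4] F. Xie, R. Cai, B. Huang, C. Glymour, Z. Hao, K. Zhang. Generalized independent noise condition for estimating latent variable causal graphs. *NeurIPS*, 2020.

[5] F. Xie, Y. Zeng, Z. Chen, Y. He, Z. Geng, K. Zhang. Causal discovery of 1-factor measurement models in linear latent variable models with arbitrary noise distributions. *Neurocomputing* 526, 2023.

[6] P. O. Hoyer et al. Causal discovery of linear acyclic models with arbitrary distributions. *UAI*, 2008.

[7] Z. Chen, F. Xie, J. Qiao, Z. Hao, K. Zhang, R. Cai. Identification of linear latent variable model with arbitrary distribution. *AAAI*, 2022.

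[8] X.-C. Li, K. Zhang, T. Liu. Causal structure recovery with latent variables under milder distributional and graphical assumptions. *ICLR*, 2024.

[9] A. M. Kagan, Yu. V. Linnik, C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

[10] P. O. Hoyer, S. Shimizu, A. Kerminen, M. Palviainen. Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *Int. J. Approx. Reasoning* 49, 2008.

[11] J. Adams, N. Hansen, K. Zhang. Identification of partially observed linear causal models: graphical conditions for the non-Gaussian and heterogeneous cases. *NeurIPS*, 2021.

[12] H. Dai, I. Albrecht, P. Spirtes, K. Zhang. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: characterization and learning. *ICLR*, 2026. arXiv:2603.04780.

[13] A. Sokol, M. H. Maathuis, B. Falkeborg. Quantifying identifiability in independent component analysis. *Electron. J. Statist.* 8, 2014.

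[14] J. Anderson, M. Belkin, N. Goyal, L. Rademacher, J. Voss. The more, the merrier: the blessing of dimensionality for learning large Gaussian mixtures. *COLT*, 2014.

[15] W. Xiao, Y. Fang, H. Chen, S. Jia, V. D. Calhoun, Y. Bi. Identifiable but hard to estimate: rotation in equally spaced overcomplete ICA. arXiv:2611.11852, 2026.

[16] A. Yeredor. Blind source separation via the second characteristic function. *Signal Processing* 80, 2000.

[17] N. Goyal, S. Vempala, Y. Xiao. Fourier PCA and robust tensor decomposition. *STOC*, 2014.

[18] J. Anderson, N. Goyal, A. Nandi, L. Rademacher. Heavy-tailed independent component analysis. *FOCS*, 2015.

[19] D. Cooley, E. Thibaud. Decompositions of dependence for high-dimensional extremes. *Biometrika* 106, 2019.

[20] A. Eremenko, A. Fryntov. Stability in the Marcinkiewicz theorem. *J. Math. Phys. Anal. Geom.* 17, 2021.

[21] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

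[22] B. Lovitz, F. Petrov. A generalization of Kruskal's theorem on tensor decomposition. *Forum Math. Sigma* 11, 2023.

[23] R. P. Boas. *Entire Functions*. Academic Press, 1954.

[24] J. Edmonds, D. R. Fulkerson. Transversals and matroid partition. *J. Res. Nat. Bur. Standards* 69B, 1965.
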